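\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=1.0in]{geometry}

\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\diag}{{\rm Diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\trivlist\item[\hskip \labelsep{\sc Proof:}]}
 {\unskip\nobreak\ \lower.3ex\hbox{$\Box$}\endtrivlist}

\begin{document}

\title{A Sharp Sample Size Threshold for the Weights of Narrow Deep Neural Networks via Width-Free Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

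\begin{abstract}
Extended fiducial inference for large models relies on a striking claim: a deep neural network with a wide output can be learned once the sample size $n$ dominates its number of neurons, even if $n$ is far below its number of weights. The existing argument takes the noise to be very small and assumes that the weights are well identified. This work asks whether the claim holds without these assumptions. We consider tanh networks of fixed depth and constant width $d$, with Gaussian inputs, well-conditioned weight matrices and bounded mean pre-activations. At a fixed noise level, we prove that all layers can be estimated with vanishing relative error, uniformly over this class, if and only if $d=o(n)$. The number of weights can thus be almost $n^2$. No sparsity, incoherence or randomness of the weights is needed. The main step is a stable form of Fefferman's identifiability theorem: two such networks with close outputs have close weights, at a tolerance that does not depend on the width. We also show that counting neurons is not enough if the depth grows faster than $\log n$, or if the input dimension stays fixed.
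\end{abstract}

\section{Introduction}

How many observations are needed to learn the hidden layers of a deep neural network (DNN)? To fix ideas, suppose that the pairs $(x_1,y_1),\ldots,(x_n,y_n)$ satisfy
\begin{equation}\label{model}
y_i=f_{\bw}(x_i)+\sigma z_i,\quad i=1,2,\ldots,n,
\end{equation}
where the inputs $x_i$ and errors $z_i$ are independent $N(0,I_d)$ vectors and $\sigma>0$. The regression function $f_{\bw}=u_H$ is a DNN of depth $H$ and width $d$:
\begin{equation}\label{network}
a_0(x)=x,\qquad u_l(x)=W_la_{l-1}(x)+b_l,\qquad a_l(x)=\tanh(u_l(x)).
\end{equation}
Here $W_l\in\R^{d\times d}$, $b_l\in\R^d$, $\bw=(W_l,b_l)_{l\le H}$, and tanh acts coordinatewise. The network has $Hd$ neurons and $Hd(d+1)$ weights.

In their work on extended fiducial inference (EFI), \cite{KL} argue that the first of these two counts is the relevant one. Their condition for consistency is
\begin{equation}\label{count}
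\sum_{l=1}^H d_l\prec n,
\end{equation}
where $d_l$ is the width of layer $l$ and $A\prec B$ means $A/B\to0$. They call such a network narrow. For the model (\ref{model}) the condition is plausible, since every observation supplies $d$ numbers. Indeed, a covering argument shows that the function $f_{\bw}$ can be learned under (\ref{count}) when $H$ is fixed. The difficulty is to pass from the function to the weights. Since $d/n$ may tend to zero arbitrarily slowly, this passage cannot lose any factor that grows with $d$, not even a logarithm.

Much is known when the function is given exactly. A tanh network without redundant neurons is then determined up to permutations and sign changes; see \cite{Sussmann} for one hidden layer, and \cite{Fefferman} and \cite{VB} for deep networks. Recently, \cite{GT} characterized the weights of a deep tanh network at which the differential of $\bw\mapsto f_{\bw}$ has full rank. On a compact set of weights, exact identifiability implies stability, but with a tolerance that depends on the architecture. Without restrictions on the weights, stability fails \citep{PRV}. Quantitative recovery guarantees are available for one hidden layer, see e.g., \cite{Zhong} and \cite{Ge}. For deeper networks, \cite{Fiedler} stably recover certain products of weight matrices and activation derivatives, aiming at a sample size that scales with the number of weights. To our knowledge, no stability theorem that is uniform in the width is available for deep tanh networks.

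In this paper, we prove such a theorem and use it to decide when (\ref{count}) is the right condition. For networks with well-conditioned weight matrices and bounded mean pre-activations, our results are as follows.
\begin{itemize}
\item[(i)] If two networks of bounded depth have a small mean squared difference per output, then they have the same depth and a small squared weight difference per neuron. The tolerance does not depend on $d$. The weight matrices may be dense, sparse, or any mixture of the two.
\item[(ii)] For fixed $H$ and $\sigma$, least squares estimates all layers consistently when $d\prec n$. Otherwise, no estimator is uniformly consistent. Hence (\ref{count}) is necessary and sufficient, with no logarithmic gap.
\end{itemize}

Section 2 recalls where (\ref{count}) comes from. Section 3 states the results, and Section 4 gives two examples that mark their limits. Section 5 discusses what remains open. The proofs of the theorems are in the appendix.

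\section{A Brief Review of the Narrow DNN Theory}

EFI \citep{LKS} learns a DNN that maps an observation and its imputed error to the parameter of a statistical model. This DNN has one output for each component of the parameter. If the model has dimension $n^{\zeta}$ and the hidden layers are as wide as the output, the DNN has at least $n^{2\zeta}$ weights. For $\zeta>1/2$, this exceeds the sample size.

Theorem 3.1 of \cite{KL} addresses this regime. Its proof reduces the problem to estimating the weights of a DNN from inputs and target outputs. A small noise is added to each neuron, which turns the DNN into a stochastic neural network, or StoNet \citep{LSL}. Given the hidden values, the StoNet splits into one low-dimensional linear regression per neuron, and summing their errors leads to (\ref{count}). Related arguments appear in \cite{SL} and \cite{KSL}.

The hidden values are not observed, however, and two assumptions fill this gap. Assumption 2 of \cite{KL} asks that the population criterion have a well-separated maximizer, up to the symmetries of the network. Their Assumption 6 asks that alternating imputation and optimization be a contraction. In addition, the noise must lie below a level that depends on the widths. Their Remark 1 suggests that sparsity plays no essential role. We retain the dense network and the count (\ref{count}), fix the noise level, and prove a separation property in place of assuming one.

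\section{Estimation of Narrow DNNs}

\subsection{Width-Free Stability of the Weights}

Expectations of functions of $x$ refer to $x\sim N(0,I_d)$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm of an array. Let $\mu_l=\E u_l$ be the mean pre-activation of layer $l$. Since $b_l=\mu_l-W_l\E a_{l-1}$, the pairs $(W_l,\mu_l)$ parametrize the network. Thus $\mu_l$ is the intercept of layer $l$ after its inputs have been centered.

\begin{assumption}\label{ass}
For $l=1,\ldots,H$, we have $\|W_l\|\le K$, $\|W_l^{-1}\|\le K$ and $\|\mu_l\|_\infty\le K$.
\end{assumption}

Let $\mW(d,H,K)$ be the set of weights satisfying Assumption \ref{ass}. Permuting the neurons of a hidden layer, or changing their signs, leaves $f_{\bw}$ unchanged. We therefore compare two networks by
\begin{align*}
\Delta^2(\bw,\bw')&=\frac1d\,\E\|f_{\bw}-f_{\bw'}\|^2,\\
\rho^2(\bw,\bw')&=\min_{\Pi_1,\ldots,\Pi_{H-1}}\frac1d\sum_{l=1}^H\Big(\|W_l'-\Pi_lW_l\Pi_{l-1}^\top\|_F^2+\|\mu_l'-\Pi_l\mu_l\|^2\Big),
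\end{align*}
where the $\Pi_l$ are signed permutation matrices and $\Pi_0=\Pi_H=I_d$. Both $\Delta$ and $\rho$ are pseudometrics. As $\|W_l\|_F^2\asymp d$, the quantity $\rho$ is a relative error. If it tends to zero, then the incoming and outgoing weight vectors of all but a vanishing fraction of the neurons are matched.

\begin{theorem}\label{thm:stable}
For every $H$, $K$ and $\epsilon>0$, there exists $\delta=\delta(H,K,\epsilon)>0$ with the following property. Let $d\ge1$ be arbitrary, and let $\bw\in\mW(d,H_1,K)$ and $\bw'\in\mW(d,H_2,K)$ with $H_1,H_2\le H$. If $\Delta(\bw,\bw')\le\delta$, then $H_1=H_2$ and $\rho(\bw,\bw')\le\epsilon$.
\end{theorem}

The theorem follows from a statement about a single neuron. By a \emph{scalar network}, we mean a real-valued function of the form (\ref{network}) with arbitrary hidden widths and biases. Its weight matrices need not be square, and affine functions are included.

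\begin{theorem}\label{thm:neuron}
For every $H$, $K$ and $\epsilon>0$, there exists $\delta>0$ such that the following holds for all $d$. Let $\bw\in\mW(d,H,K)$, $1\le l<H$, $c\in\R$, and $\xi\in\R^d$ with $K^{-1}\le\|\xi\|\le K$. Let $v$ be a scalar network of depth at most $H$, with weight matrices of norm at most $K$ and $|\E v|\le K$. If
\[
\E\big(\tanh v-\ip{\xi}{a_l}-c\big)^2\le\delta,
\]
then $\|\xi-\varsigma e_k\|\le\epsilon$ and $\E(v-\varsigma u_{l,k})^2\le\epsilon$ for some index $k$ and sign $\varsigma\in\{-1,1\}$.
\end{theorem}

In words, a linear combination of the neurons in one layer can imitate a neuron of another network only by selecting a single one of them.

\subsection{The Sample Size Threshold}

Let $\hat{\bw}_n$ be a measurable minimizer of $\sum_{i=1}^n\|y_i-f_{\bw'}(x_i)\|^2$ over the compact set $\mW=\mW(d,H,K)$.

\begin{theorem}\label{thm:threshold}
Consider the model (\ref{model}) with $K\ge2$.
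\begin{itemize}
\item[(i)] If $H$, $K$ and $\sigma$ are fixed and $d\prec n$, then $\sup_{\bw\in\mW}P_{\bw}(\rho(\hat{\bw}_n,\bw)>\epsilon)\to0$ for every $\epsilon>0$.
\item[(ii)] There is an absolute constant $c>0$ such that, for all $d\ge10$, all $H$ and $n$, and every estimator $\tilde{\bw}$,
\[
\sup_{\bw\in\mW}P_{\bw}\Big(\rho^2(\tilde{\bw},\bw)\ge c\min\Big\{1,\frac{\sigma^2K^{2(H-1)}d}{n}\Big\}\Big)\ge\frac12 .
\]
\end{itemize}
In particular, for fixed $H$, $K$ and $\sigma$, a uniformly consistent estimator exists as $n\to\infty$ if and only if (\ref{count}) holds.
\end{theorem}

For example, a dense network of width $n^{0.9}$ is estimable although it has about $Hn^{1.8}$ weights. Part (ii) also gives two limitations at a fixed noise level. First, consistency requires $K^{2H}d\prec n$, which rules out the polynomial depths permitted by (\ref{count}). Second, the unnormalized error $\sqrt d\,\rho$ can vanish only if $d^2\prec n$. So the relative error is the appropriate loss when the weights outnumber the observations.

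\begin{remark}\label{rem:stonet}
Part (i) remains true for data generated by a StoNet, in which each hidden pre-activation of layer $l$ receives an additional $N(0,\sigma_l^2)$ error, provided that $\max_l\sigma_l\to0$. No relation between $\sigma_l$ and the width is needed.
\end{remark}

\section{Two Illustrative Examples}

\paragraph{Example 1 (Centering the biases)} Theorem \ref{thm:stable} is false if $\mu_l$ is replaced by $b_l$ in the definition of $\rho$. Let $H=K=2$, $W_1=I_d$, $b_1={\bf 1}$ and $\mu_2=0$. Then $\E a_1=m{\bf 1}$ for a constant $m>0$. Compare $W_2=I_d$ with $W_2'=I_d+{\bf 1}{\bf 1}^\top/(2d)$. The coordinates of $a_1$ are independent with variance at most one, so $\Delta^2\le1/(4d)$. Nevertheless, $\|b_2-b_2'\|^2/d=m^2/4$.

\paragraph{Example 2 (Inputs of fixed dimension)} Suppose now that $x\sim N(0,I_{d_0})$ with $d_0$ fixed. Let the rows of $W_1\in\R^{d\times d_0}$ have norm at most $K$, and let the other layers satisfy Assumption \ref{ass}, with $H\ge2$ fixed. We show that every such network has a distant competitor with almost the same outputs.

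Let $k$ be the largest integer with $(k+1)^{d_0}\le d/2$. Each $a_{1,j}$ has bounded derivatives of all orders. Its Hermite expansion beyond degree $k$ therefore has squared norm $O(k^{-s})$ for every $s$. Consider the linear map sending $\xi\in\R^d$ to the part of $\ip{\xi}{a_1-\E a_1}$ of degree at most $k$. Its kernel has dimension at least $d/2$, and the orthogonal projection $Q$ onto the kernel satisfies
\[
\E\|Q(a_1-\E a_1)\|^2=O(dk^{-s}).
\]
Replace $(W_2,b_2)$ by $(W_2(I_d-Q/2),\,b_2+W_2Q\E a_1/2)$, and keep the other weights. Then $\Delta$ decays faster than any power of $d$. On the other hand, $\|W_2\|_F^2$ drops by at least $3d/(8K^2)$, so $\rho\ge3/(16K^3)$. The new matrix has singular values in $[1/(2K),K]$. The Kullback--Leibler divergence between the two data distributions is $nd\Delta^2/(2\sigma^2)$, which tends to zero whenever $n$ is polynomial in $d$. Hence (\ref{count}) is not sufficient when only the hidden and output layers are wide.

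\section{Discussion}

For well-conditioned networks of fixed depth and constant width, the sample size needed to learn the weights is governed by the number of neurons, as \cite{KL} proposed. This conclusion needs neither a contraction assumption nor a vanishing noise level. It does need restrictions on the depth and the input dimension that (\ref{count}) does not express.

Our results concern the regression problem (\ref{model}). They do not establish the coverage of EFI intervals. In particular, the inverse networks used in the experiments of \cite{KL} have few inputs and lie outside our class. Also, the proof of Theorem \ref{thm:stable} uses compactness and gives no explicit value of $\delta$. We do not know whether the rate $d/n$ in Theorem \ref{thm:threshold}(ii) is attainable, or whether a polynomial-time estimator reaches the threshold. Unequal widths and the ReLU activation are left open as well.

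\appendix
\bigskip
\noindent{\Large\bf Appendix}

\setcounter{section}{0}
\renewcommand{\thesection}{\S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Theoretical Proofs}

\subsection{Outline of the Proof}

The idea of continuing a network to complex inputs is due to \cite{Fefferman}, who reads the weights from its singularities. We use the fact that tanh omits the values $\pm1$. If $\tanh v=S$ with $S=\ip{\xi}{a_l}+c$, then $S$ must omit these values too. Unless $S$ is a single neuron, we solve $S=\pm1$ by inverting one layer at a time, using the period $\mathrm{i}\pi$ to avoid the obstructions. To make this uniform in $d$, we work in a Hilbert space limit of a sequence of counterexamples.

A new difficulty appears in the limit. A perturbation that is spread thinly over many neurons passes through a layer linearly, so an entire layer may be invisible. Accordingly, the complex argument shows only that $S$ is a single neuron of \emph{some} layer $r\le l$ (Lemma \ref{lem:key}). A separate argument, which sums the small nonlinear effects of all neurons, excludes $r<l$ (Lemma \ref{lem:linear}).

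Until the proof of Theorem \ref{thm:threshold}, all objects, including $d$, depend on a sequence index $\nu\to\infty$, which is usually suppressed. Depths and operator norms of weight matrices are bounded along the sequence, and $\bw$ satisfies Assumption \ref{ass} with a fixed $K$. Constants $C$ do not depend on $\nu$. Put
\[
D_m=\diag(1-a_m^2),\qquad J_m=\nabla u_m=W_mD_{m-1}\cdots D_1W_1.
\]
For $a=\tanh u$, define
\[
\varphi(a,z)=\tanh(u+z)-\tanh u=\frac{(1-a^2)\sinh z}{\cosh z+a\sinh z},\qquad \psi(a,z)=\varphi(a,z)-(1-a^2)z.
\]
These formulas extend to $a=\pm1$. The denominator has positive real part when $|{\rm Im}\,z|<\pi/2$. For $|{\rm Im}\,z|\le1$, we have $|\psi(a,z)|\le C|z|^2$ uniformly in $a\in[-1,1]$.

We use the following standard facts for functions $F$ of a standard Gaussian vector \citep{BLM,Pisier}. If $F$ is $L$-Lipschitz, then ${\rm Var}(F)\le L^2$ and $P(|F-\E F|>t)\le2e^{-t^2/(2L^2)}$. Moreover, $\E(F-\E F)^4\le C\,\E\|\nabla F\|^4$. Finally, the logarithmic Sobolev inequality and the duality formula for entropy give
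\begin{equation}\label{lsi}
\E(F^2Y)\le2\,\E\|\nabla F\|^2+\E F^2\,\log\E e^{Y}.
\end{equation}

\subsection{Estimates That Do Not Depend on the Width}

\begin{lemma}\label{lem:deriv}
(i) For $s\ge1$, the $s$th derivative of a tanh network with arbitrary widths, viewed as a linear map on the Euclidean space $(\R^d)^{\otimes s}$, has operator norm at most $C_s$ at every real point. In particular, $\|\nabla^sv\|_F\le C_s$ for a scalar network $v$.

(ii) Let $G$ be an array-valued function with $\|\nabla G\|_F+\|\nabla^2G\|_F\le C$. If $\E\|G\|_F^2\to0$, then $\E\|\nabla G\|_F^2\to0$.
\end{lemma}
\begin{proof}
The linear map that sends $p_1\otimes\cdots\otimes p_j$ to the coordinatewise product $p_1\circ\cdots\circ p_j$ extracts the diagonal of a tensor, so it has norm one. By the Fa\`a di Bruno formula, $\nabla^s\tanh(u)$ is a sum over the partitions of $\{1,\ldots,s\}$. Each term is a tensor product of derivatives of $u$, followed by this map and by a bounded diagonal matrix. Induction on the depth proves (i).

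For (ii), let $g_j$ be the squared $L^2$ norm of the Hermite component of $G$ of degree $j$. Then $\E\|\nabla G\|_F^2=\sum jg_j\le(\sum g_j)^{1/2}(\sum j^2g_j)^{1/2}$, and $\sum j^2g_j=\E\|\nabla G\|_F^2+\E\|\nabla^2G\|_F^2$.
\end{proof}

\begin{lemma}\label{lem:coord}
Let $R$ be a scalar network on $\R^d$. There is a constant $t_0>0$ such that, for every $a\in\R^d$, the functions $R_j(t)=R(a+te_j)-R(a)$ are holomorphic on $\Omega=\{|{\rm Re}\,t|<3,\ |{\rm Im}\,t|<t_0\}$ and satisfy $\sum_{j=1}^d\sup_\Omega|R_j|^2\le C$.
\end{lemma}
\begin{proof}
The function tanh is 2-Lipschitz on the strip $|{\rm Im}\,z|\le\pi/4$. For small $t_0$, all pre-activations therefore stay in this strip, and their increments in each layer have Euclidean norm at most $C$.

Fix arbitrary $t_1,\ldots,t_d\in\Omega$. For a hidden neuron $\beta$ of $R$, let $\delta_{\beta j}$ be the increment of its pre-activation when $a$ is replaced by $a+t_je_j$. Let $\alpha_\beta$ be its activation at $a$, and let $\omega_\beta$ be the derivative of the output with respect to this activation. Then $\|\omega\|\le C$. Splitting $\varphi$ into its linear part and $\psi$ in every layer gives the exact identity
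\[
R_j(t_j)=t_j\,\partial_jR(a)+\sum_\beta\omega_\beta\,\psi(\alpha_\beta,\delta_{\beta j}).
\]
The matrix $(|\delta_{\beta j}|^2)$ has bounded sums over $\beta$, by the first paragraph. It has bounded sums over $j$ by induction on the depth, because each pre-activation is a shallower scalar network. By the Schur test, its operator norm is bounded. Since $|\psi(\alpha,z)|\le C|z|^2$, we obtain $\sum_j|R_j(t_j)|^2\le C(\|\nabla R(a)\|^2+\|\omega\|^2)\le C$.
\end{proof}

The matrices $D_m$ are not uniformly invertible, since some neurons are nearly saturated at a typical input. The next lemma shows that a smooth vector field cannot concentrate on those neurons.

\begin{lemma}\label{lem:gate}
Let $q(x)$ be an array with slices $q_1(x),\ldots,q_d(x)$ along its first index, on which matrices act. Suppose that $\|q\|_F+\|\nabla q\|_F\le C$. Then, for every layer $m$:

(i) $\E\sum_j\|q_j\|_F^2\,u_{m,j}^2\le C$;

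(ii) if $\E\|J_m^\top q\|_F^2\to0$, then $\E\|q\|_F^2\to0$.
\end{lemma}
\begin{proof}
Each $u_{m,j}$ is $K^m$-Lipschitz with $|\E u_{m,j}|\le K$. Hence $\E\exp(cu_{m,j}^2)\le2$ for a constant $c>0$. Apply (\ref{lsi}) to each entry of $q_j$ with $Y=cu_{m,j}^2$, and sum, to get (i).

Separating the neurons with $|u_{m,j}|\le T$ from the others gives
\[
\E\|q\|_F^2\le\cosh^4(T)\,\E\|D_mq\|_F^2+C/T^2\quad\mbox{for every }T>0.
\]
Thus $D_mq\to0$ in $L^2$ implies $q\to0$ in $L^2$. The hypothesis on $q$ is preserved by multiplication by $W_m^\top$. It is also preserved by $\diag(a_m)$, and hence by $D_m$, because $\|\nabla a_{m,j}\|\le C$ for each $j$. So we may remove the factors of $J_m^\top=W_1^\top D_1\cdots D_{m-1}W_m^\top$ one at a time.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $R$ be a scalar network on $\R^d$, let $F(u)=R(\tanh u)$, and let $\gamma\in\R^d$ be nonrandom. If $\E\|(\nabla F)(u_m)-\gamma\|^2\to0$, then $\|\gamma\|\to0$.
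\end{lemma}
\begin{proof}
Suppose that $\|\gamma\|$ is bounded below along a subsequence. It is bounded above because $\nabla F$ is. Put $\Theta_1=(\nabla F)(u_m)-\gamma$ and $\Theta_s=(\nabla^sF)(u_m)$ for $s\ge2$. By Lemma \ref{lem:deriv}(i) and the chain rule, each $\Theta_s$ and its first two derivatives in $x$ are bounded in Frobenius norm. Also, $\nabla\Theta_s=J_m^\top\Theta_{s+1}$. Lemmas \ref{lem:deriv}(ii) and \ref{lem:gate}(ii) now show, by induction, that $\E\|\Theta_s\|_F^2\to0$ for every $s$.

Choose constants $c_s>0$, decreasing fast enough that $\sum_sc_s\E\|\Theta_s\|_F^2\le\epsilon_\nu$ for some positive $\epsilon_\nu\to0$. Let $R_j$ be as in Lemma \ref{lem:coord} with $a=a_m(x)$, and set
\[
B_j(x)=\sup_\Omega|R_j|^2+\gamma_j^2u_{m,j}^2+\epsilon_\nu^{-1}\sum_sc_s(\Theta_s)_{j\cdots j}^2 .
\]
Then $\E\sum_jB_j\le C\le C'\sum_j\gamma_j^2$. Hence there are a point $x$ and an index $j$ with $\gamma_j\ne0$ and $B_j(x)\le C'\gamma_j^2$.

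For these choices, pass to a subsequence along which $u_{m,j}(x)\to u\in\R$. By Montel's theorem, we may also assume that $R_j/\gamma_j$ converges locally uniformly to a bounded holomorphic function $R_*$ on $\Omega$. The function
\[
t\mapsto R_j(\varphi(a_{m,j},t))=F(u_m+te_j)-F(u_m)
\]
has first derivative $\gamma_j+(\Theta_1)_j$ at zero, and higher derivatives $(\Theta_s)_{j\cdots j}$. The bound on $B_j$ gives $(\Theta_s)_{j\cdots j}/\gamma_j\to0$ for every $s$. Therefore
\[
R_*(\tanh(u+t)-\tanh u)=t
\]
near $t=0$, and hence for all real $t$ by analyticity. This is impossible, since $R_*$ is bounded.
\end{proof}

\subsection{The Limiting Network}

Fix real inputs $x_\nu$ and a free ultrafilter on the indices $\nu$. In this subsection, limits are taken along the ultrafilter. Let $\mH$ be the Hilbert space of bounded sequences $p=(p_\nu)$, $p_\nu\in\mathbb{C}^{d}$, modulo those whose norm tends to zero; see \cite{Heinrich}. It carries a conjugation and the \emph{bilinear} form $\ip{p}{q}=\lim p_\nu^\top q_\nu$. Bounded sequences of matrices define operators on $\mH$, which we denote by the same letters.

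An \emph{index} $j$ is a sequence $j_\nu\in\{1,\ldots,d\}$, modulo the ultrafilter. The vectors $e_j=(e_{j_\nu})$ are orthonormal, and we call $p_j=\ip{p}{e_j}$ the \emph{coordinates} of $p$. We have $\sup_j|p_j|=\lim\|p_\nu\|_\infty$, so all coordinates of a nonzero vector may vanish.

Consider a layer with activations $a(x_\nu)$. It defines a real self-adjoint operator $A=\diag(a(x_\nu))$ with $Ae_j=a_je_j$ and $a_j\in[-1,1]$. Put $D=I-A^2$ and
\[
\Phi(z)=Dz+\sum_j\psi(a_j,z_j)e_j,\qquad z\in\mO=\{z\in\mH:\ \cosh z_j+a_j\sinh z_j\ne0\mbox{ for all }j\}.
\]
The same construction applies to layers of any other width.

\begin{lemma}\label{lem:limit}
(i) The sequence $(p_\nu\circ q_\nu)$ represents $\sum_jp_jq_je_j$. If $\|z_\nu\|\le1$, then the sequence $\varphi(a(x_\nu),z_\nu)$, formed coordinatewise, represents $\Phi(z)$.

(ii) The set $\mO$ is open, $\Phi$ is holomorphic on $\mO$, and
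\[
\Phi'(z)g=Dg+\sum_j\partial_z\psi(a_j,z_j)g_je_j,\qquad \Phi(z+\mathrm{i}\pi e_j)=\Phi(z).
\]

(iii) Let $T$ be a finite composition of bounded linear maps and maps of the form $\Phi$, and let $h\in\mH$. The set of $t\in\mathbb{C}$ for which $T(th)$ is undefined is closed and countable, and it does not contain $0$.
\end{lemma}
\begin{proof}
For (i), order the entries of $z_\nu$ by decreasing modulus. The first $N$ entries define $N$ indices, at which we can pass to the limit. The remaining entries contribute a vector of norm $O(N^{-1/2})$ to $\psi(a(x_\nu),z_\nu)$. Let $N\to\infty$. Products are treated in the same way.

On a ball of radius $1/2$, only finitely many coordinates can reach modulus one. For the others, the denominator of $\varphi$ is nonzero and $|\psi(a_j,z_j)|\le C|z_j|^2$. This proves openness and holomorphy in (ii). The two formulas follow from the definition of $\Phi$ and the periodicity of $\varphi$.

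For (iii), use induction on the number of maps. Suppose that $z(t)$ is holomorphic outside a closed countable set $E\not\ni0$, with $z(0)=0$. The set $\mathbb{C}\setminus E$ is connected. Each function $\cosh z_j(t)+a_j\sinh z_j(t)$ equals one at $t=0$, so its zeros are isolated. Locally, only finitely many of these functions have zeros. Thus the new exceptional points form a discrete closed subset of $\mathbb{C}\setminus E$.
\end{proof}

\subsection{Identification of a Single Neuron}

Consider a sequence of objects as in Theorem \ref{thm:neuron}, with $l$ and the depth of $v$ fixed, such that
\begin{equation}\label{close}
S=\ip{\xi}{a_l}+c,\qquad G=\tanh v-S,\qquad \E G^2\to0.
\end{equation}
By Lemma \ref{lem:deriv}, $\E\|\nabla^sG\|_F^2\to0$ for every $s$. The gradient of $S$ with respect to $a_m$ is the vector $\eta_m(x)$ given by
\[
\eta_l=\xi,\qquad \eta_{m-1}=W_m^\top D_m\eta_m.
\]
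Pass to a subsequence along which each $\E\|\eta_m\|_\infty$ converges. Let $r$ be the largest $m\in\{1,\ldots,l\}$ for which the limit is positive, and let $r=0$ if there is none.

Differentiating the recursion gives $\|\nabla\eta_r\|_F\le C$ and $\|\nabla\eta_r\|\le C\sum_{m>r}\|\eta_m\|_\infty$. Consequently,
\begin{equation}\label{conc}
\E\sum_j(\eta_{r,j}-\E\eta_{r,j})^4\le C\,\E\sum_j\|\nabla\eta_{r,j}\|^4\le C\,\E\big(\|\nabla\eta_r\|^2\|\nabla\eta_r\|_F^2\big)\to0.
\end{equation}
If $r\ge1$, there is thus a nonrandom $k=k_\nu$ such that $|\E\eta_{r,k}|$ is bounded away from zero. Changing the signs of $\xi$, $c$ and $v$ if necessary, we assume that $\E\eta_{r,k}$ is positive.

\begin{lemma}\label{lem:key}
We have $r\ge1$, and $\|\eta_r-e_k\|+|S-a_{r,k}|\to0$ in probability.
\end{lemma}
\begin{proof}
Suppose not. If $r\ge1$, pass to a subsequence along which the event $E_\nu=\{\|\eta_r-e_k\|+|S-a_{r,k}|>\delta\}$ has probability at least $\delta$, for some fixed $\delta>0$. If $r=0$, let $E_\nu=\R^d$ and $\delta=k=1$.

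\medskip\noindent{\it Step 1: Choice of the inputs.}
Let $\mQ$ be the countable family of expressions obtained from $\xi$ and $e_k$ by repeatedly taking coordinatewise products and applying $W_m$, $W_m^{-1}$, $W_m^\top$ and $\diag(a_m(x))$, for $1\le m\le l$. Each $q\in\mQ$ satisfies the hypothesis of Lemma \ref{lem:gate}, with a constant depending on the expression. We can choose $x_\nu\in E_\nu$ such that, at these points,
\begin{itemize}
\item[(a)] $v$ is bounded, and $\sum_jq_j^2u_{m,j}^2$ is bounded for each $q\in\mQ$ and each $m$;
\item[(b)] $\|\nabla^sG\|_F\to0$ for each $s\ge0$, $\|\eta_m\|_\infty\to0$ for each $m>r$, and $\eta_{r,k}-\E\eta_{r,k}\to0$.
\end{itemize}
Indeed, by Lemma \ref{lem:gate}(i) and Markov's inequality, the bounds in (a) can be chosen to fail with total probability below $\delta/2$. The countably many quantities $X_1,X_2,\ldots$ in (b) tend to zero in probability, and so does $\sum_s2^{-s}\min\{1,|X_s|\}$.

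Form the limiting objects $A_m$, $D_m$, $\Phi_m$, $\mO_m$ and $\eta_m$ at these inputs. By (a) and (b), $S_0=\lim S(x_\nu)$ lies in $(-1,1)$. Define, on their natural domains,
\[
T_r(p)=S_0+\ip{\eta_r}{p},\qquad T_{m-1}(p)=T_m(\Phi_m(W_mp)),\quad m=r,\ldots,1.
\]
For $m>r$, all coordinates of $\eta_m$ vanish, so $\ip{\eta_m}{\Phi_m(W_mp)}=\ip{\eta_{m-1}}{p}$ for small $p$. Together with Lemma \ref{lem:limit}(i), this shows that $T_0(h)=\lim S(x_\nu+h_\nu)$ for all small $h\in\mH$.

\medskip\noindent{\it Step 2: The function $T_0$ omits $\pm1$.}
Suppose that $T_0(h)\in\{-1,1\}$, and put $U(t)=T_0(th)$. For small $t$, let $V(t)=\lim v(x_\nu+th_\nu)$. By Lemma \ref{lem:limit}, $V$ extends holomorphically to the complement of a closed countable set. The function $U$ is holomorphic on a domain of the same kind, which contains $0$ and $1$.

The functions $G(x_\nu+th_\nu)$ are holomorphic and uniformly bounded on a fixed disc around zero. By (b), all their Taylor coefficients tend to zero. Hence $U=\tanh V$ near zero, and therefore
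\[
1+U=e^{2V}(1-U)
\]
on the connected common domain. Since $U(0)=S_0$ and $U(1)=\pm1$, the function $(1+U)/(1-U)$ has an isolated zero or pole at $t=1$. Choose a small circle around $1$ that avoids the countable exceptional set of $V$. On this circle, $(1+U)/(1-U)$ has nonzero winding number, whereas $e^{2V}$ has winding number zero. This proves the claim. In the remaining steps, we contradict it.

\medskip\noindent{\it Step 3: A subspace on which the layers can be inverted.}
Let $\mK\subset\mH$ be the closed span of the vectors $(q(x_\nu))$, $q\in\mQ$. It contains $e_k$ and every $\eta_m$. It is closed under conjugation, under coordinatewise products, and under $W_m$, $W_m^{-1}$, $W_m^\top$ and $A_m$. Fix a layer $m$ and omit its subscript.

For $p\in\mK$ and a polynomial $F$, the vector $\sum_j|p_j|^2F(a_j,p_j,\bar p_j)e_j$ lies in $\mK$. By uniform approximation, the same holds for continuous $F$. The nonzero coordinates of $p$ can accumulate only at zero. It follows that
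\begin{equation}\label{level}
\sum_{j:\ a_j=\alpha,\ p_j=\lambda}e_j\in\mK\qquad\mbox{for all }\alpha\mbox{ and all }\lambda\ne0,
\end{equation}
the sum being finite. Hence $\Phi$ maps $\mK\cap\mO$ into $\mK$, and so $\Phi'(z)\mK\subset\mK$ for $z\in\mK\cap\mO$. We take gradients with respect to the bilinear form, for which $\Phi'(z)$ is symmetric. The chain rule then gives $\nabla T_m(p)\in\mK$ for every $p\in\mK$ in the domain of $T_m$.

If $Df=0$ and $q\in\mQ$, then splitting the neurons at $|u_j|=L$ and using (a) gives $|\ip{q}{f}|\le C\|f\|/L$ for every $L$. Thus $\mK$ is orthogonal to $\ker D$. In particular, $D$ is injective on $\mK$, and $p_j=0$ whenever $p\in\mK$ and $|a_j|=1$. For $\theta<1$, let $P_\theta$ be the spectral projection of $A$ for $[-\theta,\theta]$, and let $\mK_\theta=P_\theta\mK\subset\mK$. Then $P_\theta p\to p$ as $\theta\uparrow1$, for every $p\in\mK$.

We claim that
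\begin{equation}\label{invert}
p\in\mK_\theta\ \mbox{ and }\ a_j+p_j\ne\pm1\mbox{ whenever }|a_j|\le\theta\quad\Longrightarrow\quad p\in\Phi(\mK\cap\mO).
\end{equation}
To see this, note that tanh attains every complex value other than $\pm1$. For each $j$ with $p_j\ne0$, we can therefore solve $\varphi(a_j,z_j)=p_j$, with $z_j$ depending only on $(a_j,p_j)$. For small $p_j$, take the solution with $z_j=p_j/(1-a_j^2)+O(|p_j|^2)$. The operator $D$ is invertible on $\mK_\theta$, and
\[
z=D^{-1}p+\sum_{j:\ p_j\ne0}\Big(z_j-\frac{p_j}{1-a_j^2}\Big)e_j
\]
lies in $\mK$ by (\ref{level}). Its coordinates are the chosen $z_j$, and substitution gives $\Phi(z)=p$.

If $r=0$, then $\eta_0\ne0$, since $\xi\ne0$ and each $W_m^\top D_m$ is injective on $\mK$. The affine function $T_0$ then attains the value $1$, contrary to Step 2. From now on, $r\ge1$.

\medskip\noindent{\it Step 4: Solving $T_r=\pm1$.}
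Call $p\in\mK$ a \emph{root at level $m$} if $T_m(p)\in\{-1,1\}$. We find a root at level $r$ that lies in $\Phi_r(\mK\cap\mO_r)$. Write $\lambda=\eta_{r,k}$, which is positive by (b), and note that $|a_{r,k}|<1$.

Suppose first that $\eta_r\ne\lambda e_k$. For $\theta$ close to one, $q=P_\theta(\eta_r-\lambda e_k)$ satisfies $q_k=0$ and $\ip{\eta_r}{q}=\|q\|^2>0$. The vectors
\[
p=tq+\lambda^{-1}(1-S_0-t\|q\|^2)e_k
\]
are roots, and (\ref{invert}) applies for all sufficiently small $t>0$.

Suppose next that $\eta_r=\lambda e_k$. Both vectors $\lambda^{-1}(\pm1-S_0)e_k$ are roots. The condition in (\ref{invert}) fails for both only if $\lambda=1$ and $S_0=a_{r,k}$. This is excluded because $x_\nu\in E_\nu$.

\medskip\noindent{\it Step 5: Descending to the input.}
Call a root $p$ at level $m$ \emph{nonreal} if the pair $(g,\ip{g}{p})$, with $g=\nabla T_m(p)$, is not a complex multiple of a real pair. This is an open condition, and it implies $g\ne0$. Geometrically, the tangent hyperplane of the level set at $p$ has no real equation. Let $1\le m\le r$. We prove two assertions.

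\smallskip
{\it (A) If there is a nonreal root at level $m$, then there is one in $\Phi_m(\mK\cap\mO_m)$.}

Let $p$ be a nonreal root. Choose $q\in\mK_{\theta_0}$, for some $\theta_0<1$, with $\ip{g}{q}\ne0$. By Hurwitz's theorem, for $\theta$ close to one there are roots $p_\theta=P_\theta p+t_\theta q\in\mK_\theta$ with $t_\theta\to0$. The gradient of $T_m$ restricted to $\mK_\theta$ is $P_\theta\nabla T_m(p_\theta)$ at this point, and it tends to $g$. Fix $\theta$ so close to one that $p_\theta$ is nonreal, both for $T_m$ and for this restriction.

By the implicit function theorem, the roots in $\mK_\theta$ near $p_\theta$ form a connected complex hypersurface $Z$ of $\mK_\theta$. The hyperplanes excluded in (\ref{invert}) require a coordinate of modulus at least $1-\theta$, so only finitely many meet a small ball around $p_\theta$. They have real equations, so none of them contains $Z$. By the identity theorem, $Z$ has points arbitrarily close to $p_\theta$ that avoid all of them. These are nonreal roots, and (\ref{invert}) proves (A).

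\smallskip
{\it (B) Let $p=\Phi_m(z)$ be a root at level $m$, with $z\in\mK\cap\mO_m$. If $g=\nabla T_m(p)$ has a nonzero coordinate, or if $p$ is nonreal, then there is a nonreal root at level $m-1$.}

Put $\gamma=\Phi_m'(z)g$. The vector $W_m^{-1}z$ is a root at level $m-1$, with gradient $W_m^\top\gamma$. Since $W_m$ is real and invertible, this root is nonreal exactly when $(\gamma,\ip{\gamma}{z})$ is not a multiple of a real pair.

Suppose that $g_j\ne0$ for some $j$. Then $|a_{m,j}|<1$, and so $\gamma_j=\partial_z\varphi(a_{m,j},z_j)g_j\ne0$. Let $I$ be the finite set of indices at which $\gamma$ has the coordinate $\gamma_j$, and put $\tilde z=z+\mathrm{i}\pi\sum_{j'\in I}e_{j'}$. By (\ref{level}), $\tilde z\in\mK$. By periodicity, replacing $z$ by $\tilde z$ changes neither $p$ nor $\gamma$. However,
\[
\ip{\gamma}{\tilde z}/\gamma_j-\ip{\gamma}{z}/\gamma_j=\mathrm{i}\pi|I|.
\]
One of these two ratios is not real, so one of $W_m^{-1}z$ and $W_m^{-1}\tilde z$ is a nonreal root.

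If all coordinates of $g$ vanish, then $p$ is nonreal by hypothesis. In this case $\gamma=D_mg$ and $\ip{\gamma}{z}=\ip{g}{p}$. As $D_m$ is real and injective on $\mK$, the root $W_m^{-1}z$ is nonreal too. This proves (B).

\smallskip
The root found in Step 4 has gradient $\eta_r$, whose $k$th coordinate is nonzero. Apply (B) to it, and then apply (A) and (B) alternately. We reach a root at level $0$, contrary to Step 2.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:neuron}}
\begin{proof}
If the theorem fails, there is a sequence satisfying (\ref{close}) for which the conclusion fails with a fixed $\epsilon$. By Lemma \ref{lem:key} and the boundedness of $\eta_r$, we have $\E\|\eta_r-e_k\|^2\to0$ along a subsequence.

Suppose that $r<l$. Write $S=F(u_{r+1})$, where $F(u)=R(\tanh u)$ and $R$ is the scalar network formed by the later layers. Then $(\nabla F)(u_{r+1})=(W_{r+1}^\top)^{-1}\eta_r$. Its $L^2$ distance from the nonrandom vector $(W_{r+1}^\top)^{-1}e_k$ tends to zero. This vector has norm at least $1/K$, contrary to Lemma \ref{lem:linear}.

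Hence $r=l$, so $\|\xi-e_k\|\to0$ and $\tanh v-\tanh u_{l,k}\to0$ in probability. Both $v$ and $u_{l,k}$ have bounded fourth moments. Therefore $\E(v-u_{l,k})^2\to0$, a contradiction.
\end{proof}

\subsection{Stability and Consistency of the Weights}

\paragraph{Proof of Theorem \ref{thm:stable}}
\begin{proof}
It suffices to show that $H_1=H_2$ and $\rho\to0$ along any sequence with $\Delta\to0$ and fixed $H_1,H_2$. We work backward from the output. Suppose that
\begin{equation}\label{induct}
\E\|u'_{l'+1}-u_{l+1}\|^2=o(d),
\end{equation}
which holds initially with $l=H_1-1$ and $l'=H_2-1$. Taking means gives $\|\mu'_{l'+1}-\mu_{l+1}\|^2=o(d)$.

Let $l'\ge1$, and put $N=(W'_{l'+1})^{-1}W_{l+1}$. The singular values of $N$, and hence the norms of its rows $\xi_j$, lie in $[K^{-2},K^2]$. Multiplying the difference in (\ref{induct}) by $(W'_{l'+1})^{-1}$ gives, for some constants $c_j$,
\[
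\sum_{j=1}^d\E\big(\tanh u'_{l',j}-\ip{\xi_j}{a_l}-c_j\big)^2=o(d).
\]
Outside a set of $o(d)$ rows, the summands tend to zero uniformly. This is impossible if $l=0$, since a normal variable with variance at least $K^{-4}$ cannot be approximated by variables in $[-1,1]$. By symmetry, $l=0$ if and only if $l'=0$.

If $l,l'\ge1$, apply Theorem \ref{thm:neuron} with $K^2$ in place of $K$. For each of the remaining rows $j$, it gives an index $k(j)$ and a sign $\varsigma_j$ such that
\[
\|\xi_j-\varsigma_je_{k(j)}\|^2+\E(u'_{l',j}-\varsigma_ju_{l,k(j)})^2\to0,
\]
uniformly in $j$. The map $j\mapsto k(j)$ is eventually injective, because $\|\xi_j\pm\xi_{j'}\|\ge K^{-2}$ for $j\ne j'$. Extend it, with its signs, to a signed permutation matrix $\Pi$. Each exceptional row contributes $O(1)$, so
\[
\|N-\Pi\|_F^2+\E\|u'_{l'}-\Pi u_l\|^2=o(d).
\]
Relabel layer $l'$ of $\bw'$ by $\Pi^\top$. This replaces $W'_{l'+1}$ by $W'_{l'+1}\Pi$, whose squared Frobenius distance from $W_{l+1}$ is $o(d)$. It also gives (\ref{induct}) one layer earlier.

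The induction thus reaches $l=l'=0$, so $H_1=H_2$. At that point, the left side of (\ref{induct}) equals $\|W_1'-W_1\|_F^2+\|\mu_1'-\mu_1\|^2$. Hence $\rho\to0$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:threshold}}
\begin{proof}
(i) Let $\bw\in\mW$ be the true parameter. For $\bw'\in\mW$, put
\[
L_n(\bw')=\Big(\frac1{nd}\sum_{i=1}^n\|y_i-f_{\bw'}(x_i)\|^2\Big)^{1/2},\qquad L(\bw')=\big(\sigma^2+\Delta^2(\bw,\bw')\big)^{1/2}.
\]
As a function of the Gaussian vector $(x_i,z_i)_{i\le n}$, $L_n(\bw')$ is $C/\sqrt{nd}$-Lipschitz, and $\E L_n^2=L^2$. Hence, for fixed $t>0$ and large $n$,
\[
P(|L_n(\bw')-L(\bw')|>t)\le2\exp(-t^2nd/C).
\]
Equip the weights with the norm $|\bw|_*=\max_l\max\{\|W_l\|,\|b_l\|/\sqrt d\}$. The set $\mW$ lies in the ball of radius $2K$. It therefore has a $t$-net with at most $(1+4K/t)^{Hd(d+1)}$ points. Since $d^2\prec nd$, a union bound shows that $|L_n-L|\le t$ on the net, with probability tending to one.

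Changing one layer at a time gives $\|f_{\bw'}(x)-f_{\bw''}(x)\|\le C|\bw'-\bw''|_*(\|x\|+\sqrt d)$. Thus $L$ is $C$-Lipschitz for $|\cdot|_*$. So is $L_n$ on the event $\sum_i\|x_i\|^2\le2nd$, whose probability tends to one. As $t$ is arbitrary, $\sup_{\mW}|L_n-L|\to0$ in probability, uniformly in $\bw$. Since $L_n(\hat{\bw}_n)\le L_n(\bw)$, it follows that $\Delta(\hat{\bw}_n,\bw)\to0$ in the same sense. Theorem \ref{thm:stable} completes the proof of (i).

The hidden errors in Remark \ref{rem:stonet} change each $y_i$ by a vector of mean squared norm at most $Cd\max_l\sigma_l^2$. They therefore change $L_n$ uniformly by $o_P(1)$, which proves the remark.

(ii) Let $M=d(d+1)/2$. For an absolute constant $C_0$, at least half of the $2^M$ symmetric sign matrices $B$ satisfy $\|B\|\le C_0\sqrt d$ \citep[Section 4.4]{Vershynin}. Draw $B$ uniformly from these matrices. Set
\[
c_0=\min\Big\{\frac1{32},\frac1{4C_0^2}\Big\},\qquad t^2=c_0\min\Big\{1,\frac{\sigma^2K^{2(H-1)}d}{n}\Big\}.
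\]
Define $\bw_B$ by $W_1=I_d+tB/\sqrt d$, $W_l=I_d/K$ for $l\ge2$, and zero biases. The eigenvalues of $W_1$ lie in $[1/2,3/2]$. All $\mu_l$ vanish because the network is odd, so $\bw_B\in\mW$.

The squared $L^2$ distance between $f_{\bw_B}$ and the network with $B=0$ is at most $K^{-2(H-1)}t^2d$. The mutual information $\mathcal{I}$ between $B$ and the data therefore satisfies
\[
\mathcal{I}\le\frac{nt^2d}{2\sigma^2K^{2(H-1)}}\le\frac M{32}.
\]
Suppose that $B$ and $B'$ differ in at least $M/4$ of their $M$ free entries. For every signed permutation matrix $\Pi$,
\[
3\|W_1'-\Pi W_1\|_F\ge\|(W_1')^2-W_1^2\|_F\ge\|W_1'-W_1\|_F\ge t\sqrt{d/2}.
\]
The first inequality uses $(\Pi W_1)^\top\Pi W_1=W_1^2$. The second follows by taking the inner product with $W_1'-W_1$ and using $W_1+W_1'\succeq I_d$. Hence $\rho(\bw_B,\bw_{B'})>t/5$.

By Hoeffding's inequality, each $\rho$-ball of radius $t/10$ thus has prior mass at most $\pi_*=2e^{-M/8}$. Fano's inequality in its distance form \citep{DW} bounds the probability that an estimator lies within $t/10$ of $\bw_B$ by
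\[
\frac{\mathcal{I}+\log2}{\log(1/\pi_*)}\le\frac{M/32+\log2}{M/8-\log2}\le\frac12,
\]
since $M\ge55$. This proves (ii) with $c=c_0/100$.
\end{proof}

\end{document}
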